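# Meta-Learning with a Fixed Inner Loop: 3q/2 + O(1) Queries per Task Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning algorithms usually spend a fixed number of gradient evaluations and Hessian-vector products on each sampled task. Yang, Ma and Yu (2025) state that such an algorithm reaches squared gradient norm $O(1/T)+O(1/|\mathcal B|)$ after $T$ batches of $|\mathcal B|$ tasks. We determine the per-task budget at which this guarantee becomes possible. With $q$ task-specific parameters, it is $3q/2+O(1)$ queries. With fewer than $3q/2-6$ queries, every algorithm is slower by a power of the number of tasks, even with unlimited memory and well-conditioned tasks. With $\lfloor 3q/2\rfloor+7$ queries, the hypergradient has an exactly unbiased estimator of bounded variance, and the guarantee follows. A second estimator attains it with linear memory and $O(q\log q)$ queries.

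## 1 Introduction

In optimization-based meta-learning, each task has its own lower-level problem, and the hypergradient depends on the exact solution of that problem. The memory-reduced algorithm of Yang, Ma and Yu (2025) approximates the hypergradient by $K$ gradient steps and $N$ conjugate gradient (CG) steps per task. The appeal of its stated guarantee is that $K$ and $N$ stay fixed while the error tends to zero.

A fixed number of steps on a fresh task leaves a bias, which averaging does not remove. Standard debiasing methods occasionally spend an arbitrarily long time on one task. We ask whether the guarantee is possible under a hard cap on the work per task, and how small the cap can be.

### Contributions

1. We prove that $3q/2-6$ queries per task are necessary, for randomized and adaptive algorithms with arbitrary warm starts. This is more than it takes to read the whole Hessian.

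2. We prove that $\lfloor 3q/2\rfloor+7$ queries suffice, whatever the condition number and the target accuracy.

3. We attain the guarantee with $O(p+q)$ memory and $O(q\log q)$ queries per task, where $p$ is the number of meta-parameters.

### Related Work

Ghadimi and Wang (2018) control hypergradient bias with inner loops that grow with the accuracy. Grazzi, Pontil and Salzo (2023) observe that warm starts are poorly suited to meta-learning and analyze methods without them. Randomized telescoping (McLeish 2011; Rhee and Glynn 2015) has been used in optimization by Beatson and Adams (2019) and Asi et al. (2021). The closest upper bound to ours is that of Hu et al. (2023), who apply it to task-dependent lower-level problems. These estimators have small expected cost, but their worst-case cost is unbounded or grows with the accuracy.

Recent bilevel lower bounds count all calls to a noisy oracle for a single lower-level problem (Gu, Wu and Yang 2026; Pan and Yang 2026). Lower bounds for randomized linear solvers (Dereziński, Epperly and Meyer 2026; Shamir 2026) concern quadratics, which $q+1$ gradient queries determine. We know of no earlier matching bounds for a hard per-task cap in fixed dimension.

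Several of our tools are classical. The importance weights are the change of variables behind the Kac–Rice formula (Azaïs and Wschebor 2009). Reusing one finite-difference Jacobian goes back to Shamanskii (1967); see also Brent (1973). Taylor terms are estimated by independent factors, as in Blanchet, Chen and Glynn (2015). The lower bound uses a form of Gaussian local nondeterminism (Berman 1973). Its last step adapts the chain constructions of Carmon et al. (2020) and Arjevani et al. (2023).

## 2 Preliminaries

**Notations.** Norms are Euclidean or operator norms, and $B(x,r)$ is a closed ball. Arithmetic is exact.

### Meta-Learning

Tasks $(f_i,g_i)$ are drawn independently from an unknown distribution. The problem is

$$\min_{\theta\in\mathbb R^p}F(\theta)=\mathbb E\,f_i(\theta,\phi_i^*(\theta)),\qquad \phi_i^*(\theta)=\arg\min_{\phi\in\mathbb R^q}g_i(\theta,\phi).$$

**Assumption 1.** For every task, $g_i$ is $\mu$-strongly convex in $\phi$. The maps $f_i$, $\nabla f_i$, $\nabla g_i$, $\nabla^2_{\theta\phi}g_i$ and $\nabla_\phi^2g_i$ are $L$-Lipschitz.

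**Assumption 2.** We have $\|\phi_i^*(\theta)\|\le R$ for all $i$ and $\theta$, and $F(0)-\inf F\le\Delta$.

Assumption 1 implies the strong convexity, smoothness and variance conditions of Yang, Ma and Yu. The bound on $\phi_i^*$ is additional. It holds, for example, for a ridge-regularized linear head with cross-entropy loss.

We count two kinds of queries to a task, each made at a chosen $(\theta,\phi)$.

- An *inner query* returns either $(g_i,\nabla_\phi g_i)$ or one product $\nabla^2_\phi g_i\,v$.
- An *outer query* returns either $(f_i,\nabla f_i)$ or one product $\nabla^2_{\theta\phi}g_i\,v$.

A *$(Q,Q')$-algorithm* draws $n$ tasks, makes at most $Q$ inner and $Q'$ outer queries to each, and outputs $\hat\theta$. It may randomize, interleave tasks and remember everything. With $T$ batches, $n=T|\mathcal B|$.

### Main Challenges with a Fixed Budget

The following informal calculation explains the threshold. A random guess lands within $\sigma$ of $\phi_i^*$ with probability about $\sigma^q$. There, about $q$ queries determine the Hessian to accuracy $\sigma$. Each further query multiplies the distance to $\phi_i^*$ by about $\sigma$.

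A correction of magnitude $\sigma^k$ that is observed with probability $\sigma^q$ contributes $\sigma^{2k-q}$ to the variance. Summing over scales requires $k>q/2$, for a total of about $q+q/2$ queries.

For the upper bound, the corrections must telescope exactly, although the budget allows neither a second Hessian nor a second trajectory. For the lower bound, we must exclude every other way of combining lucky guesses with curvature information.

## 3 Methodology

### Hypergradient Estimation

Fix $\theta$ and a task, and write $x$ for the lower-level variable. Put $H(x)=\nabla_\phi^2g(x)$. The task's hypergradient is $h(\phi^*)$, where

$$h(x)=\nabla_\theta f(x)-\nabla^2_{\theta\phi}g(x)\,H(x)^{-1}\nabla_\phi f(x).$$

Let $\rho$ be a Lipschitz probability density supported in the unit ball of $\mathbb R^q$. Define

$$\rho_s(y)=s^{-q}\rho(y/s),\qquad w_s(x)=\rho_s(\nabla g(x)),\qquad Z_s=\int w_s .$$

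The weight $w_s(x)$ costs one query and vanishes outside $B(\phi^*,s/\mu)$. Hence $\int w_sh/Z_s\to h(\phi^*)$ as $s\to0$.

We replace $1/Z_s$ and $H(x)^{-1}$ by Taylor polynomials around an approximate Hessian. To obtain one, define

$$G_\sigma(u)=\Big(\frac{g(u+\sigma e_j)-g(u)}{\sigma}\Big)_{j=1}^q .$$

A *seed at scale $\sigma$* is the pair $u=G_\sigma^{-1}(\sigma y)$, $P=DG_\sigma(u)$, where $y$ is uniform in the unit ball. We write $\mathbb E_\sigma$ for its expectation. At a given $u$, both $G_\sigma(u)$ and $P$ follow from $q+1$ queries.

### Fixed-Budget Algorithm Design

Appendix B expands $h(\phi^*)$ into terms, each with a seed scale $\sigma$ and a target scale $s$. Terms of higher Taylor order use more accurate seeds, so they need fewer steps to reach the target scale. The number of steps and the Taylor order add up to $q/2+O(1)$.

**Subroutine 1 (one task).**

1. Select one term of the expansion at random, as in Lemma 1.
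2. Draw $u$ uniformly from $B(0,R+1)$ and compute $G_\sigma(u)$ and $P$. If $\|G_\sigma(u)\|>\sigma$, return $0$.
3. Starting from $u$, take the number of steps $x\leftarrow x-P^{-1}\nabla g(x)$ that the term prescribes.
4. Estimate the term by Lemma 3. Multiply by $(R+1)^q\sigma^{-q}\det P$ and divide by the selection probability.

**Algorithm 1.** Start at $\theta_0=0$. At step $t$, average Subroutine 1 over $|\mathcal B|$ fresh tasks to get $\hat h_t$, and set $\theta_{t+1}=\theta_t-\hat h_t/L_F$. Here $L_F$ is a Lipschitz constant of $\nabla F$. Output a uniformly chosen element of $\theta_0,\dots,\theta_{T-1}$.

## 4 Convergence Analysis

**Theorem 1 (upper bound).** *Under Assumptions 1 and 2, Subroutine 1 uses at most $\lfloor3q/2\rfloor+7$ inner queries and four outer queries. Its mean is exactly $h(\phi^*)$, and its second moment is at most a constant $V=V(q,\mu,L,R)$. Algorithm 1 satisfies*

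$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{2L_F\Delta}{T}+\frac{V}{|\mathcal B|}.\tag{1}$$

**Theorem 2 (lower bound).** *Fix $q,Q,Q'$ and an integer $W\le q-2$ with $Q/2\le W<Q$. Put*

$$\beta=\min\Big\{q-1-W,\ \frac{W}{Q-W}\Big\}.$$

*There is a constant $C$ such that, for every large $n$, the following holds in some dimension $p\le n^C$. For every $(Q,Q')$-algorithm using $n$ tasks, some task distribution satisfies Assumptions 1 and 2 with $\mu=1/2$, $L=2$, $R=\Delta=1$, and gives*

$$\mathbb E\|\nabla F(\hat\theta)\|^2\ \ge\ n^{-2/(2+\beta)}(\log n)^{-C}.$$

**Definition 1.** Let $Q^*(q)$ be the least $Q$ with the following property. For all $\mu,L,R,\Delta$, there are constants $Q'$ and $C$ such that, for all $p$, $T$ and $|\mathcal B|$, some $(Q,Q')$-algorithm using $T|\mathcal B|$ tasks guarantees $\mathbb E\|\nabla F(\hat\theta)\|^2\le C(1/T+1/|\mathcal B|)$. The constants may depend on $q$ in any way.

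**Corollary 1.** *For $q\ge7$,*

$$\tfrac32q-6\ \le\ Q^*(q)\ \le\ \tfrac32q+7 .$$

*Proof.* Theorem 1 gives the upper bound. For the lower bound, take $W=q-4$ and let $Q$ be the largest integer below $3W/2$. Theorem 2 applies with $\beta>2$. For $T=|\mathcal B|$, its bound eventually exceeds every multiple of $1/T+1/|\mathcal B|=2n^{-1/2}$. ∎

**Remark 1.** CG terminates within $q$ steps, so the algorithm of Yang, Ma and Yu makes at most $K+q+1$ inner queries per task. Their requirement on $K$ does not involve $q$. By Corollary 1, their Theorem 1 cannot hold as stated for freshly sampled tasks once $q>2K+14$, and no other algorithm with that budget achieves it. Their proof treats the hypergradient error as having mean zero.

For fixed $K$ and large $q$, taking $W=q-1-\lceil\sqrt q\rceil$ shows that the error at this budget decays no faster than $n^{-O(1/\sqrt q)}$. Their deterministic theorem, in which tasks are revisited indefinitely, is outside our model.

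Subroutine 1 stores a $q\times q$ matrix. A logarithmically larger budget avoids this.

**Theorem 3 (linear memory).** *Under Assumptions 1 and 2, a bound of the form (1) is attained with $O(q\log 2q)$ inner queries and four outer queries per task, while storing $O(p+q)$ numbers. The constants in these two counts are absolute.*

## 5 Conclusion

The rate $O(1/T)+O(1/|\mathcal B|)$ becomes attainable at $3q/2+O(1)$ inner queries per task. This is a statement about what is possible: our bound on $V$ is at least exponential in $q$, and we do not propose the estimators for practical use. The exact additive constant remains open, as does the threshold under linear memory.

# Technical Appendices

**Outline.** Appendix A fixes notation. Appendix B proves Theorems 1 and 3. Appendix C proves Theorem 2.

## A Notations

In Appendix B, constants in estimates depend only on $q,\mu,L,R$. We put $H^*=H(\phi^*)$ and $M=\lfloor q/2\rfloor$. Define the linear map $b(x):\mathbb R\times\mathbb R^{q\times q}\to\mathbb R^p$ by

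$$b(x)(\alpha,X)=\alpha\nabla_\theta f(x)-\nabla^2_{\theta\phi}g(x)\,X\,\nabla_\phi f(x).$$

Then $h(x)=b(x)(1,H(x)^{-1})$. Both $b$ and $h$ are bounded and Lipschitz, and applying $b(x)$ takes two outer queries. An estimator has *size* $\gamma$ if, for every task, it is unbiased with second moment at most $\gamma^2$.

In Appendix C, constants depend only on $q,Q,Q'$ and, where it appears, $\lambda$. The function $\psi$ is a smooth radial cutoff, equal to $1$ on $B(0,1)$ and $0$ outside $B(0,2)$.

## B Proofs of the Upper Bounds

### B.1 Technical Lemmas

**Lemma 1.** *Suppose each $X_j$ has an estimator of size $\gamma_j$ within a common query budget, and $\gamma=\sum_j\gamma_j<\infty$. Then $\sum_jX_j$ has an estimator of size $\gamma$ within that budget. The same holds for integrals.*

*Proof.* Select $j$ with probability $\gamma_j/\gamma$ and multiply its estimate by $\gamma/\gamma_j$. ∎

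**Lemma 2.** *There is a constant $s_0\in(0,1)$ such that the following hold for $\sigma\le s_0$.*

1. *The seed is well defined, with $u=\phi^*+O(\sigma)$, $P=H^*+O(\sigma)$, $P^{-1}=O(1)$ and $\det P>0$.*
2. *Suppose that, given the seed, $X$ has an unbiased estimate of norm at most $\epsilon$. Then $\mathbb E_\sigma X$ has an estimator of size $O(\epsilon\sigma^{-q/2})$ using $q+1$ additional queries.*
3. *The derivative $\dot P=dP/d\sigma$ at fixed $y$ has an unbiased estimate of norm $O(1)$ using two queries.*

*Proof.* Row $j$ of $DG_\sigma(u)$ is $(\nabla g(u+\sigma e_j)-\nabla g(u))^\top/\sigma$. Thus $G_\sigma=\nabla g+O(\sigma)$ and $DG_\sigma=H+O(\sigma)$ uniformly. For small $s_0$, the map $G_\sigma$ is $\mu/2$-strongly monotone, and hence a diffeomorphism. This gives part 1.

For part 2, draw $u$ uniformly from $B(0,R+1)$, which contains all seed points when $s_0$ is small. The likelihood ratio of the seed law is

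$$(R+1)^q\sigma^{-q}\det P\cdot\mathbf 1\{\|G_\sigma(u)\|\le\sigma\}.$$

It has mean one and is $O(\sigma^{-q})$, so its second moment is $O(\sigma^{-q})$.

For part 3, implicit differentiation gives $\dot u=P^{-1}(y-\partial_\sigma G_\sigma(u))$. Entry $j$ of $\partial_\sigma G_\sigma(u)$ is $(\partial_jg(u+\sigma e_j)-G_\sigma(u)_j)/\sigma=O(1)$. So $\dot u$ is bounded and already known. Row $j$ of $\dot P$ is the transpose of

$$\sigma^{-1}\big[H(u+\sigma e_j)(\dot u+e_j)-H(u)\dot u-P^\top e_j\big],$$

which is $O(1)$ because $H$ is Lipschitz. Compute a uniformly random row and multiply it by $q$. ∎

For a target scale $s$, abbreviate $w=w_s$, $w'=w_{s/2}$, $Z=Z_s$, $Z'=Z_{s/2}$ and $Z_0=1/\det P$. Put

$$Y=(Z,Z',H(x),H(x')),\qquad a=(Z_0,Z_0,P,P).$$

By Lemma 2, $\dot a$ has a bounded unbiased estimate using two queries.

**Lemma 3.** *Let $1\le k\le M+1$ and $\sigma^k\le s\le2\sigma$. Given a seed at scale $\sigma$, and after $k-1$ further queries, the following are available.*

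1. *An integral against $w$ or $w'$ can be replaced, without bias, by evaluation at a random point within $O(s)$ of $\phi^*$, with weight $O(1)$. This takes one query.*
2. *At such points $x,x'$, the difference $Y-a$ has an unbiased estimate of norm $O(\sigma)$ using one query.*
3. *The difference $H(x)-H(x')$ has an unbiased estimate of norm $O(s)$ using two queries.*

*Proof.* Put $u_1=u$ and $u_{j+1}=u_j-P^{-1}\nabla g(u_j)$. Then

$$u_{j+1}-\phi^*=P^{-1}(P-\bar H)(u_j-\phi^*),$$

where $\bar H$ is the average of $H$ between $\phi^*$ and $u_j$. By induction, $u_j=\phi^*+O(\sigma^j)$. Since $\nabla g(u)$ is known, $\hat u=u_{k+1}$ costs $k-1$ queries. It satisfies $\hat u=\phi^*+O(\sigma s)$.

For a suitable constant $C$, the ball $\mathcal K=B(\hat u,Cs)$ contains the supports of $w$, $w'$ and $\rho_s(P(\cdot-\hat u))$. Uniform sampling from $\mathcal K$ gives part 1.

On $\mathcal K$ we have $\nabla g(x)=P(x-\hat u)+O(\sigma s)$. Moreover,

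$$Z-Z_0=\int_{\mathcal K}\big[\rho_s(\nabla g(x))-\rho_s(P(x-\hat u))\big]\,dx.$$

The integrand is $O(\sigma s^{-q})$, so one uniform sample gives an estimate of norm $O(\sigma)$. The same applies to $Z'-Z_0$. Each column of $H(x)-P$ or $H(x')-P$ is $O(\sigma)$ and costs one query. Estimate one of these $2+2q$ components at random and multiply by $2+2q$. This gives part 2.

For part 3, compute a random column of $H(x)-H(x')$ and multiply by $q$. ∎

### B.2 Proof of Theorem 1

For a smooth function $\Lambda$ of $Y$, write

$$\mathsf T_m\Lambda=\sum_{j=0}^m\frac1{j!}D^j\Lambda(a)[(Y-a)^{\otimes j}],\qquad \mathsf T_{-1}\Lambda=0.$$

When the center $a$ moves with $\sigma$, the derivative telescopes:

$$\frac{d}{d\sigma}\mathsf T_m\Lambda=\frac1{m!}D^{m+1}\Lambda(a)[\dot a\otimes(Y-a)^{\otimes m}].\tag{2}$$

By Lemma 2, every $\Lambda$ used below has bounded derivatives at $a$, up to order $M+1$.

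**Step 1: telescoping over target scales.** Let $\Lambda_0(Z,H)=(1,H^{-1})/Z$. Define

$$A(\sigma,s)=\mathbb E_\sigma\int w_s(x)\,b(x)\,\mathsf T_M\Lambda_0\,dx,$$

where the polynomial is centered at $(Z_0,P)$ and evaluated at $(Z_s,H(x))$. Substituting $y=\nabla g(x)$ shows that $Z_s=1/\det H^*+O(s)$. Therefore $A(s,s)=h(\phi^*)+O(s)$, and

$$h(\phi^*)=A(s_0,s_0)+\sum_{s=s_0,\,s_0/2,\dots}\Big(A(s,s/2)-A(s,s)-\int_{s/2}^s\partial_\sigma A(\sigma,s/2)\,d\sigma\Big).\tag{3}$$

**Step 2: extracting a factor of $s$.** Fix a seed at scale $s$. For a scalar $z$ near zero, let $Z(z)$, $Z'(z)$, $H_z(x)$ and $H_z(x')$ be the components of $a+z(Y-a)$. Put

$$h_z(x)=b(x)(1,H_z(x)^{-1}),\qquad I(z)=\int wh_z,\qquad I'(z)=\int w'h_z.$$

Primes indicate the scale $s/2$. Since $Z(z)=Z-(1-z)(Z-Z_0)$, and likewise for $Z'(z)$,

$$\frac{I'(z)}{Z'(z)}-\frac{I(z)}{Z(z)}=U_1(z)-(1-z)U_2(z),$$

where

$$U_1=\frac{ZI'(z)-Z'I(z)}{Z(z)Z'(z)},\qquad U_2=\frac{(Z-Z_0)I'(z)-(Z'-Z_0)I(z)}{Z(z)Z'(z)}.$$

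Write $[z^j]$ for the coefficient of $z^j$. Summing the coefficients of orders $0,\dots,M$ gives

$$A(s,s/2)-A(s,s)=\mathbb E_s\sum_{j\le M}[z^j]U_1-\mathbb E_s[z^M]U_2.\tag{4}$$

The last term is multilinear in $M+1$ copies of $Y-a$.

The numerator of $U_1$ equals $\iint w(x)w'(x')(h_z(x')-h_z(x))\,dx\,dx'$. The resolvent identity gives

$$\begin{aligned}h_z(x')-h_z(x)={}&(b(x')-b(x))(1,H_z(x')^{-1})\\&+z\,b(x)\big(0,\;H_z(x')^{-1}(H(x)-H(x'))H_z(x)^{-1}\big).\end{aligned}$$

Accordingly, we define two pairs.

- Let $\Lambda_1(Y)=(1,H(x')^{-1})/(ZZ')$ and $\Theta_1=b(x')-b(x)$.
- Let $\Lambda_2(Y)$ be the operator $X\mapsto H(x')^{-1}XH(x)^{-1}/(ZZ')$. Let $\Theta_2$ send an operator $\mathcal O$ to $b(x)(0,\mathcal O(H(x)-H(x')))$.

Both $\Theta_l$ are linear, have norm $O(s)$, and do not depend on the seed. With

$$B_l(\sigma,m)=\mathbb E_\sigma\iint w(x)w'(x')\,\Theta_l\,\mathsf T_m\Lambda_l\,dx\,dx',$$

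the first term on the right of (4) is $B_1(s,M)+B_2(s,M-1)$.

**Step 3: trading Taylor order for steps.** Put $\sigma_k=\min\{s^{1/k},s_0\}$, so that $\sigma_1=s$. Then

$$\begin{aligned}B_l(s,M)={}&\sum_{k=1}^{M+1}\big[B_l(\sigma_k,M-k+1)-B_l(\sigma_k,M-k)\big]\\&-\sum_{k=1}^{M}\int_{\sigma_k}^{\sigma_{k+1}}\partial_\sigma B_l(\sigma,M-k)\,d\sigma.\end{aligned}\tag{5}$$

Omitting the first bracket gives $B_l(s,M-1)$. In the $k$th bracket, $\sigma_k^k\le s$. In the $k$th integral, $\sigma^{k+1}\le s$. In both, the seed scale $\sigma$ satisfies $s\le\sigma$ and $s=O(\sigma^k)$.

**Step 4: counting.** By (2), every remaining term is a sum of expressions that are multilinear in the quantities of Lemmas 2 and 3. Inserting independent estimates preserves unbiasedness. The counts below include two queries for the weights at $x$ and $x'$.

| Term | Index in Lemma 3 | Queries after the seed | Norm given the seed |
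|---|---|---|---|
| $A(s_0,s_0)$ | $1$ | $2+M$ | $O(1)$ |
| $\partial_\sigma A(\sigma,s/2)$ | $1$ | $2+2+M$ | $O(\sigma^M)$ |
| $\mathbb E_s[z^M]U_2$ | $1$ | $2+(M+1)$ | $O(s^{M+1})$ |
| $k$th bracket in (5) | $k$ | $(k-1)+2+2+(M-k+1)$ | $O(s\sigma^{M-k+1})$ |
| $k$th integrand in (5) | $k+1$ | $k+2+2+2+(M-k)$ | $O(s\sigma^{M-k})$ |

Including the seed, each row uses at most $q+M+7$ inner queries. It applies $b$ at no more than two points, which takes four outer queries.

Now use Lemma 2 and $M-q/2\ge-1/2$. Rows two and five have size $O(\sigma^{-1/2})$ and are integrated over $\sigma$. Rows three and four have size $O(\sigma^{1/2})$. Every seed scale used for target scale $s$ is at most $s^{1/(M+1)}$.

The summand of (3) at scale $s$ therefore has size $O(s^{1/(2M+2)})$. These sizes are summable, so Lemma 1 gives the estimator.

**Step 5: convergence.** The function $h$ is bounded and Lipschitz jointly in $(\theta,x)$, and $\phi^*$ is $L/\mu$-Lipschitz in $\theta$. Thus $\nabla F=\mathbb E\,h(\phi^*)$ is Lipschitz, with $L_F$ depending only on $\mu$ and $L$. Smoothness and unbiasedness give

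$$\mathbb EF(\theta_{t+1})\le\mathbb EF(\theta_t)-\frac{\mathbb E\|\nabla F(\theta_t)\|^2}{2L_F}+\frac{V}{2L_F|\mathcal B|}.$$

Summing over $t$ proves (1). ∎

### B.3 Proof of Theorem 3

By a change of variables, $\bar w_s=w_s\det H$ is a probability density. Hence

$$h(\phi^*)=\int\bar w_1h+\sum_{s=1,\,1/2,\dots}\iint\bar w_s(x)\bar w_{s/2}(x')\big(h(x')-h(x)\big)\,dx\,dx'.$$

One uniform point of $B(0,R+1/\mu)$ estimates the first term with size $O(1)$.

For the term at scale $s$, put $k=\lceil\log_2q\rceil$ and $\sigma=s^{2^{-k}}$. Draw $u$ uniformly from the same ball, and weight it by $\bar w_\sigma(u)$ times the volume of the ball. This weight has mean one and is $O(\sigma^{-q})$. When it is nonzero, $\|u-\phi^*\|\le\sigma/\mu$.

A Newton step takes an error $e$ to at most $Le^2/(2\mu)$, so $k$ steps end within $O(s)$ of $\phi^*$. Two uniform points in a ball of radius $Cs$ around the endpoint estimate the double integral without bias, with norm $O(s)$. The resulting size is $O(s\sigma^{-q/2})=O(\sqrt s)$. Lemma 1 and Step 5 apply.

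Each run needs $O(k+1)$ gradients and linear solves, and three determinants. CG performs a solve with $q$ products and $O(q)$ memory. It also gives the determinant, as follows.

Draw a positive diagonal matrix $D$ from a distribution with a density. The discriminant of the characteristic polynomial of $DHD$ is a polynomial in $D$. It is not identically zero, because the $j$th largest eigenvalue lies between $\mu$ and $L$ times the $j$th largest entry of $D^2$. So $DHD$ almost surely has distinct eigenvalues, and CG with a Gaussian right-hand side runs for exactly $q$ steps.

Its residuals $r_j$ are orthogonal and its directions $d_j$ are conjugate. The two bases differ by a unit triangular matrix, so

$$\det(DHD)=\prod_{j=1}^q\frac{d_j^\top DHD\,d_j}{\|r_j\|^2}.$$

This product can be accumulated during the run. ∎

## C Proof of the Lower Bound

### C.1 Technical Lemmas

Let $s$ be sufficiently small, and put $\ell=\log(1/s)$ and $\eta=\ell^{-3}$. Define the random function

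$$g(x)=\tfrac12\|x\|^2+\eta\sum_{r,z}r^3\,(\psi\,\Pi_{r,z})\Big(\frac{x-z}{r}\Big).\tag{6}$$

Here $r$ ranges over the powers of two in $[s^2,1]$, and $z$ ranges over $\frac{r}{4\sqrt q}\mathbb Z^q\cap B(0,2)$. Each $\Pi_{r,z}$ is a polynomial of degree at most two. The vector $\xi$ of all their coefficients is standard Gaussian.

This vector has at most $s^{-C}$ entries, so $\Pr(\|\xi\|_\infty>\ell)\le e^{-c\ell^2}$. At each point, only $O(\ell)$ summands are nonzero. Whenever $\|\xi\|_\infty=O(\ell)$, the perturbation in (6) is therefore $O(1/\ell)$ in $C^3$. In that case $\nabla^2g=I+o(1)$ everywhere, the Hessian is $1$-Lipschitz, and $\|\phi^*\|\le1$.

Fix a deterministic procedure that makes $Q$ inner queries and outputs a point. Regard the output as gradient query $Q+1$. Let $x_t$ be the location of query $t$, and let $v_t$ be its vector if it is a Hessian-vector query.

Put $x_0=2e_1$. Let $\mathcal L_t$ be the smallest affine subspace through $x_0$ with the following properties for the queries $j\in(t-W,t]$:

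- it contains $x_j$ for each gradient query;
- it is parallel to $v_j$ for each Hessian-vector query.

Then $\dim\mathcal L_t\le\min\{t,W\}$. Put $\delta_t=1$ for $t\le0$, and define

$$\delta_t=\min\{\delta_{t-1},\ \|x_t-\phi^*\|,\ \operatorname{dist}(\phi^*,\mathcal L_t)\},\qquad m_t=q-1-\min\{t,W\}.$$

Fix a nonincreasing sequence $D_t\in[s,1]$ with $D_t=1$ for $t\le0$. For a constant $\lambda\ge2$, define the event

$$\mathcal E_t(\lambda)=\big\{\|\xi\|_\infty\le\lambda\ell,\ \ D_j/\lambda\le\delta_j\le\lambda D_j\text{ for all }j\le t\big\}.$$

**Lemma 4.** *For $0\le t\le Q$,*

$$\Pr\big(\mathcal E_t(\lambda),\ \delta_{t+1}\le\lambda D_{t+1}\big)\le C\eta^{-q}\min\Big\{1,\frac{D_{t+1}}{D_tD_{t-W}}\Big\}^{m_t}\Pr(\mathcal E_t(2\lambda))+e^{-c\ell^2}.$$

*Proof.* The claim is immediate unless $D_{t+1}<D_tD_{t-W}/\lambda^2$. In that case the event forces $\delta_{t+1}<\delta_t$. Thus $\phi^*$ is within $\epsilon=\lambda D_{t+1}$ of $x_{t+1}$ or of $\mathcal L_{t+1}$.

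Each of these lies in an affine subspace $\mathcal L'\supseteq\mathcal L_t$ of codimension $m_t$, determined by the first $t$ answers. It suffices to treat one such $\mathcal L'$. Let $\mathcal U$ be its normal space.

Condition on the first $t$ answers. They are adaptively chosen affine observations of $\xi$. So $\xi$ remains Gaussian, and its covariance is the orthogonal projection onto the space $\mathcal N$ of coefficient perturbations that change none of these answers.

Cover $B(0,1)$ by a grid of cubes of diameter $cD_t$, with $c$ small. Fix a cube that can contain $\phi^*$ on $\mathcal E_t(\lambda)$, and let $y$ be a possible position of $\phi^*$ in it. Then

$$\operatorname{dist}(y,\mathcal L_t)\ge D_t/\lambda,\qquad \|x_j-y\|\ge D_{t-W}/\lambda\quad(1\le j\le t-W).$$

*Choosing a summand of (6).* Take $Q+1$ dyadic scales with successive ratios $8$, starting just below $D_{t-W}/(4\lambda)$. Their annuli $r/2\le\|x-y\|\le3r$ are disjoint, so one contains none of $x_1,\dots,x_t$. Its scale satisfies $r\ge c'D_{t-W}$.

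Choose a grid point $z$ within $r/4$ of $y$. The cube lies in the *plateau* $B(z,r)$, on which $\psi((x-z)/r)=1$. Each query is either in the interior of the plateau or outside $B(z,2r)$. Only queries with $j>t-W$ can be in the plateau.

*Perturbations that change no answer.* Let $\nu$ be the unit normal from $\mathcal L_t$ toward $y$. For $u\in\mathcal U$, put

$$E_u=\frac{D_t}{\operatorname{dist}(y,\mathcal L_t)}\big(u\nu^\top+\nu u^\top-\langle u,\nu\rangle\nu\nu^\top\big).$$

This symmetric matrix annihilates all directions parallel to $\mathcal L_t$. It satisfies $\|E_u\|\le3\lambda\|u\|$ and $E_u(y-x_0)=D_tu$.

Let $\pi_u(x)=\frac12(x-x_0)^\top E_u(x-x_0)$. Let $\bar x$ be the location of a gradient query in the plateau if there is one, and $y$ otherwise. Define

$$\Gamma_u(x)=c_1r\,\psi((x-z)/r)\,\big(\pi_u(x)-\pi_u(\bar x)\big).$$

Adding $\Gamma_u$ to the sum in (6) changes no answer. Indeed, $\pi_u$ and $\nabla\pi_u$ vanish on $\mathcal L_t$, and $E_uv_j=0$ for $j>t-W$.

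In the variable $(x-z)/r$, the polynomial $r^{-2}(\pi_u-\pi_u(\bar x))$ has Hessian $E_u$. Its gradient at $y$ is $D_tu/r=O(\|u\|)$, and it vanishes at a point of the plateau. Its coefficients are therefore $O(\|u\|)$.

So, for a small constant $c_1$, the coefficient vector $\gamma(u)\in\mathcal N$ of $\Gamma_u$ is linear in $u$ and has norm at most $\|u\|$. On the cube,

$$\|\nabla\Gamma_u(x)-c_1rD_tu\|\le\tfrac1{10}c_1rD_t\|u\|.\tag{7}$$

*Anti-concentration.* Let $\zeta$ be standard Gaussian in $\mathcal U$. The covariance of $\gamma(\zeta)$ is dominated by the conditional covariance of $\xi$. We may therefore write $\xi=\xi'+\gamma(\zeta)$, with $\xi'$ independent of $\zeta$.

Fix $\xi'$, and write $\phi^*(u)$ for the minimizer when $\zeta=u$. Let $S$ be the set of $u$ with $\|u\|\le\ell$ for which $\mathcal E_t(\lambda)$ holds and $\phi^*(u)$ lies in the cube within $\epsilon$ of $\mathcal L'$.

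Suppose $u'\in S$ and $\|u\|\le\ell$. The coefficients at $u$ are bounded by $(\lambda+2)\ell\le2\lambda\ell$. For an averaged Hessian $\bar H=I+o(1)$,

$$\phi^*(u)-\phi^*(u')=-\eta\,\bar H^{-1}\nabla\Gamma_{u-u'}(\phi^*(u')).\tag{8}$$

Equations (7) and (8) have two consequences.

First, the projection of (8) on $\mathcal U$ has norm at least $\frac12\eta c_1rD_t\|u-u'\|$. If $u\in S$, that norm is at most $2\epsilon$. This bounds the diameter of $S$ and gives

$$\Pr(\zeta\in S\mid\xi')\le C\big(\epsilon/(\eta rD_t)\big)^{m_t}.$$

Second, (8) has norm $O(\eta\ell D_t)=o(D_t)$. Each $\delta_j$ with $j\le t$ is $1$-Lipschitz in $\phi^*$, and $D_j\ge D_t$. So if $S\neq\emptyset$, then for every $\|u\|\le\ell$ the event $\mathcal E_t(2\lambda)$ holds and $\phi^*(u)$ lies in the tripled cube. Hence

$$\Pr(S\ne\emptyset)\le2\Pr\big(\mathcal E_t(2\lambda),\ \phi^*\text{ in the tripled cube}\big).$$

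Multiply the last two bounds and add $\Pr(\|\zeta\|>\ell)\le e^{-c\ell^2}$. Then sum over the cubes. There are at most $s^{-C}$ of them, and their triples have bounded overlap. Averaging over the answers completes the proof. ∎

**Lemma 5.** *Draw $g$ from (6), conditioned on $\|\xi\|_\infty\le\ell$. Any randomized procedure with $Q$ inner queries outputs a point within $s$ of $\phi^*$ with probability at most $s^\beta\ell^C$.*

*Proof.* Fix the procedure's randomness. The conditioning costs at most a factor of two, so we bound the Gaussian probability that $\|\xi\|_\infty\le\ell$ and the procedure succeeds.

On this event there is a first $\tau\le Q+1$ with $\delta_\tau\le s$. For $t<\tau$, round $\delta_t$ up to a power of two $D_t$. For $t\ge\tau$, put $D_t=s$. There are at most $\ell^C$ such sequences.

Fix one, and write $D_t=s^{\alpha_t}$. The exponents are nondecreasing, vanish for $t\le0$, and satisfy $\alpha_{Q+1}=1$. Apply Lemma 4 for $t=\tau-1,\dots,0$, doubling $\lambda$ each time. The sequence has probability at most $\ell^Cs^{\mathsf E}+e^{-c\ell^2}$, where

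$$\mathsf E=\sum_{t=0}^Qm_t\,(\alpha_{t+1}-\alpha_t-\alpha_{t-W})_+ .$$

The terms with $t\ge\tau$ are zero.

Put $\Sigma=\sum_{j=1}^{Q-W}\alpha_j$, and split $m_t=(q-1-W)+(W-t)_+$. By telescoping, the first part contributes at least $(q-1-W)(1-\Sigma)_+$. The second part contributes

$$\sum_{t=0}^{W-1}(W-t)(\alpha_{t+1}-\alpha_t)=\sum_{j=1}^W\alpha_j\ge\frac{W}{Q-W}\,\Sigma,$$

because $Q-W\le W$ and the $\alpha_j$ are nondecreasing. Hence $\mathsf E\ge\beta\big((1-\Sigma)_++\Sigma\big)\ge\beta$. ∎

### C.2 Proof of Theorem 2

We construct an objective with about $s^{-2}$ stages. Each stage requires an outer query within $s$ of some task's minimizer.

**Step 1: a chain.** Put $J=\lceil s^{-2}\rceil$ and $p=Jd$, with $d$ chosen below. Draw hidden indices $i_1,\dots,i_J$ independently and uniformly from $\{1,\dots,d\}$. For $\vartheta\in\mathbb R^{J\times d}$, put $y_j=\vartheta_{j,i_j}$ and $y_0=3$.

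Fix smooth nondecreasing functions $\chi_0,\chi:\mathbb R\to[0,1]$. The function $\chi_0$ rises from $0$ to $1$ on $[1,4]$, with $\chi_0'>0$ on $[2,3]$. The function $\chi$ rises from $0$ to $1$ on $[2,3]$. With $S_j=\sum_{l>j}\chi(y_l)$, define

$$\Psi_0=-C_0\sum_{j=1}^J\chi_0(y_j),\qquad \Psi_1=-15\sum_{j=0}^{J-1}\chi(y_j)\,e^{-S_j}\arctan y_{j+1}.$$

The function $\Psi_1$ and its first two derivatives are bounded by absolute constants. To check this, differentiate along a unit vector $v$, put $\bar v_j=|v_j|+|v_{j+1}|$, and use $|\chi'|\le C\sqrt\chi$.

- The first two derivatives of $\chi(y_j)\arctan y_{j+1}$ are $O(\sqrt{\chi(y_j)}\,\bar v_j)$ and $O(\bar v_j^2)$.
- The first two derivatives of $S_j$ are $O(\sqrt{S_j})$ and $O(1)$.
- Comparison with an integral gives $\sum_j\chi(y_j)(1+S_j)e^{-S_j}=O(1)$.

The product rule and the Cauchy–Schwarz inequality then give the bounds.

Put $R_0=C_1\sqrt J$. Let $\Omega(\vartheta)$ equal $\|\vartheta\|^2/2$ on $B(0,R_0)$ and $R_0\|\vartheta\|-R_0^2/2$ outside it. Define

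$$\Phi_0=\Omega+\psi(\vartheta/R_0)\Psi_0,\qquad\Phi_1=\psi(\vartheta/R_0)\Psi_1,\qquad\Phi=\Phi_0+\Phi_1.$$

We claim that, for large $C_0$ and then large $C_1$,

$$\|\nabla\Phi(\vartheta)\|<1\quad\Longrightarrow\quad\|\vartheta\|<R_0\ \text{ and }\ y_J>3.\tag{9}$$

If $\|\vartheta\|\ge R_0$, then $\|\nabla\Phi\|\ge R_0-O(\sqrt J)\ge1$. Suppose instead that $\|\vartheta\|<R_0$. If $y_j\in[2,3]$ for some $j\ge1$, the term $-C_0\chi_0'(y_j)$ makes $\partial\Phi/\partial y_j\le-1$.

In the remaining case, suppose $y_J\le3$, and let $j<J$ be the last index with $y_j\ge3$. All later coordinates are below $2$, so

$$\partial\Phi/\partial y_{j+1}\le y_{j+1}-\frac{15}{1+y_{j+1}^2}\le-1.$$

This proves (9).

**Step 2: the tasks.** Draw $g_i$ as in Lemma 5, with no dependence on $\theta$. Set

$$f_i(\theta,\phi)=c_0s^2\Big[\Phi_0(\theta/s)+\psi\big(2(\phi-\phi_i^*)/s\big)\,\Phi_1(\theta/s)\Big].$$

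Then $F(\theta)=c_0s^2\Phi(\theta/s)$. The function $\Phi_0$ is $O(\sqrt J)$-Lipschitz with an $O(1)$-Lipschitz gradient. Also, $\Phi_1$ is $O(1)$ in $C^2$, and $\Phi(0)-\inf\Phi=O(J)$. For a small constant $c_0$, both assumptions hold with the stated parameters.

**Step 3: few queries reach a minimizer.** Call a query to $f_i$ a *hit* if $\|\phi-\phi_i^*\|\le s$. Fix the hidden indices and all tasks other than $i$. Until its first hit, the answers from $f_i$ can be simulated using $\Phi_0$ alone. Its Jacobian-vector products are zero.

The simulation makes at most $Q$ inner queries to $g_i$ and proposes at most $Q'$ points. By Lemma 5, task $i$ receives a hit with probability at most $Q's^\beta\ell^C$. The expected total number of hits is therefore at most $nQ'^2s^\beta\ell^C$.

Choose $s=n^{-1/(2+\beta)}(\log n)^{-C_2}$, with $C_2$ large enough that this expectation is at most $J/4$. With probability at least $3/4$, there are fewer than $J$ hits.

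**Step 4: each hit reveals at most one index.** Consider a modified oracle that discloses $i_j$ at the $j$th hit and answers as if every undisclosed $y_j$ were zero. Call a query or the final output *lucky* if $\vartheta=\theta/s$ satisfies $\|\vartheta\|\le2R_0$ and $y_j\ge1$ for a previously undisclosed $j$.

Until a lucky query occurs, the modified and true answers agree. To see this, suppose $k$ indices have been disclosed and $y_j<1$ for all $j>k$. Locally, $\Phi_0$ then involves only $i_1,\dots,i_k$, and $\Phi_1$ involves only $i_1,\dots,i_{k+1}$. Outside $B(0,2R_0)$, neither involves any index.

A point of $B(0,2R_0)$ has at most $4R_0^2$ entries that are at least $1$. Under the modified oracle, the undisclosed indices remain uniform. So each query is lucky with probability at most $4R_0^2/d$. Take $d=\lceil16R_0^2(nQ'+1)\rceil$. Then $p\le n^C$, and the probability that anything is lucky is at most $1/4$.

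With probability at least $1/2$, there are fewer than $J$ hits and nothing is lucky. On this event, (9) gives $\|\nabla F(\hat\theta)\|\ge c_0s$. Some fixed choice of the hidden indices therefore has $\mathbb E\|\nabla F(\hat\theta)\|^2\ge c_0^2s^2/2$, which is the stated bound. ∎
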